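# Compressed Jacobian Estimators for Solving Nonlinear Equations in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the memory needed to solve $d$ nonlinear equations from function values and Jacobian–vector products. Broyden's methods store a $d\times d$ matrix, while methods that provably work with few bits spend about $d$ products on every step. We show that both costs can be avoided at once. After one pass over the columns of an arbitrary matrix, $\tilde O(d^2/s)$ bits suffice to apply its *transpose* to every vector, with relative error $\delta$, using $\tilde O(s^5/\delta^8)$ *forward* products of logarithmic precision. The construction is a linear-algebraic analogue of Hellman's tables for inverting functions. It gives a local method that reaches accuracy $\epsilon$ with the optimal number $(1+o(1))d$ of oracle calls and $\tilde O((d\kappa)^{9/5}\log^{1/5}(1/\epsilon))$ bits, provided the condition number satisfies $\kappa^9\log(1/\epsilon)\le d/\log^5 d$. We also prove that an inverse estimator using $k$ products needs $\Omega(d^2/k)$ bits, so the tradeoff between block size and memory is polynomial.

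## 1 Introduction

We consider the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^d\to\mathbb R^d$ is continuously differentiable with Jacobian $J(x)$. A method may evaluate $F(x)$ and products $J(x)v$. It has no access to $J(x)^\top v$, as is usual when $F$ is a black box.

Quasi-Newton methods iterate $x_{t+1}=x_t-H_tF(x_t)$, where $H_t$ estimates the inverse Jacobian. Broyden's methods [3] are the standard examples, and their explicit superlinear rates were studied in [15, 30]. Liu, Chen, Luo and Lui [16] allowed $k$ products per iteration. They obtained the rate $O((1-k/d)^{t(t-1)/4})$ for their block good method, and a rate depending on the condition number $\kappa$ for their block bad method. Non-square systems are treated in [17]. Without structural assumptions, the estimators of these methods have $d^2$ entries. Designing sketched algorithms is one of the directions proposed in [16].

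Jacobian-free Newton–Krylov methods [14] face the same difficulty. Without the transpose, solving even an orthogonal linear system requires $\Omega(d)$ products [7], so full GMRES may store $\Omega(d^2)$ numbers. The Faber–Manteuffel theorem [9] excludes optimal short recurrences for general matrices. Other limitations of transpose-free computation appear in [2, 11].

Two ways to save memory are known. The first simulates each transposed product by $d$ forward products, or uses random descent [18]. With acceleration, this costs $\tilde O(d\kappa)$ products for each halving of the error. The second uses algebraic methods [8, 26, 27] that store few numbers and terminate in exact arithmetic. However, the available finite-precision analysis of such methods [23] needs numbers so long that they again fill $d^2$ bits.

One might therefore expect that $O(d)$ oracle calls require quadratic memory. This is essentially what happens in nonsmooth convex optimization [1, 19, 20, 28]. We show that it fails for nonlinear equations over a polynomial range of condition numbers. Table 1 compares the methods, and our contributions are as follows.

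- We show that $\tilde O(d^2/s)$ bits, computed in one pass over the columns of any matrix, turn $\tilde O(s^5/\delta^8)$ forward products into a transposed product with error $\delta$ (Theorem 3.1). We know of no earlier result of this kind, even in exact arithmetic.
- We obtain a method for (1) that halves its error bound with $\tilde O(s^5\kappa^9)$ products (Theorem 4.1). To our knowledge, it is the first to attain the optimal $(1+o(1))d$ oracle calls with $d^{2-\Omega(1)}$ bits on unstructured systems (Corollary 4.2).
- We prove that an inverse estimator with $k$ products needs $\Omega(d^2/k)$ bits, even for orthogonal matrices (Theorem 3.3).

**Table 1:** Local worst-case costs, up to logarithmic factors and the storage of the iterate.

| Method | Setup products | Calls to halve the error | Memory |
|---|---|---|---|
| Broyden's methods started from $J(x_0)$ [15, 16, 30] | $d$ | $1$ (or block size) | $d^2$ bits |
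| Newton–GMRES [14] | $0$ | $d$ | $d^2$ bits |
| Normal equations with simulated transposes | $0$ | $d\kappa$ | $d$ bits |
| Block Hankel inverse [8] | $d$ | $s$ | $d^2/s$ exact reals |
| **Algorithm 3** | $d$ | $s^5\kappa^9$ | $d^2/s$ bits |

**Paper Organization.** Section 2 gives the assumptions and the model. Section 3 constructs the estimators for a fixed matrix, and Section 4 applies them to (1). Section 5 discusses exact arithmetic and the limits of our results, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

We take $d\ge2$ and write $[d]=\{1,\dots,d\}$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $e_i$ is the $i$th coordinate vector. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(d\kappa/\delta)$.

We use the assumptions of [16].

**Assumption 2.1.** There is a solution $x_*$ of (1), and the singular values of $J_*=J(x_*)$ lie in a known interval $[\mu,L]$ with $\mu>0$. We set $\kappa=L/\mu$.

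**Assumption 2.2.** For all $x$, we have $\|J(x)-J_*\|\le M\|x-x_*\|$.

**Definition 2.3 (Oracle and memory).** A product oracle for $A$ has *accuracy* $\eta$ if on input $v$ it returns a vector within $\eta\|v\|$ of $Av$. The errors may be adversarial. As in [19, 28], the *memory* of an algorithm is the largest number of bits it keeps between oracle calls. Our upper bounds include the setup phase and all random bits.

**Definition 2.4 (Inverse estimator).** A $(B,k,\zeta)$ *inverse estimator* for a class of matrices consists of a measurable encoder and decoder that share a random seed. The encoder maps $A$ to a string of $B$ bits. The decoder receives this string and a vector $g$, makes at most $k$ products with $A$, and returns $y$. For each $A$ in the class, with probability at least $1/2$, we require $\|Ay-g\|\le\zeta\|g\|$ for all $g$.

A stored matrix $H$ with $\|AH-I\|\le\zeta$, which the bad Broyden's update aims to produce, is the case $k=0$.

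## 3 The Compressed Estimators for Approximating Matrices

Suppose first that $W_1,\dots,W_\ell$ are orthogonal and $Y=W_\ell\cdots W_1$. Then

$$W_i^\top=(W_{i-1}\cdots W_1)\,Y^\top\,(W_\ell\cdots W_{i+1}). \tag{2}$$

Thus one stored matrix gives all $\ell$ transposes through forward products. This is Montgomery's batch inversion [21]. It also resembles Hellman's tables [10, 12] and rainbow tables [22], where one runs to the end of a chain, jumps to its start, and runs forward again.

For general factors (2) is false, and replacing $Y^\top$ by $Y^{-1}$ loses precision exponentially in $\ell$. Our observation is that (2) remains true *in expectation* for Gaussian factors, even when only a small sketch of $Y$ is kept. The errors that matter are conditionally independent across the $\ell$ positions, although all positions use the same stored sketch.

Let $\|A\|\le1$, $s\in[d]$ and $\delta\in(0,1/2]$. For a large absolute constant $C_0$, set

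$$p=2\lceil\ln 2d\rceil,\quad n=\Big\lceil\frac ds\Big\rceil,\quad \ell=\Big\lceil\frac s{\delta^2}\Big\rceil,\quad m=\Big\lfloor\frac n{\ell p}\Big\rfloor,\quad \rho=\frac nm,\quad q=\lceil C_0p\rho^2\rceil .$$

If $m<p$, then $d\le2s^2\delta^{-2}p^2$. In that case we store nothing and compute the entries $\langle Ae_i,g\rangle$ of $A^\top g$ directly. From now on we assume $m\ge p$, so that $\ell p\le\rho\le2\ell p$.

After appending zero columns, write $A=[A_1,\dots,A_s]$ with $A_b\in\mathbb R^{d\times n}$. Define

$$T_b=(I_n+A_b^\top A_b)^{1/2},\qquad Q_b=\begin{bmatrix}A_b\\ I_n\end{bmatrix}T_b^{-1}.$$

Then $I\preceq T_b\preceq\sqrt2I$ and $Q_b^\top Q_b=I$.

A *chain* for block $b$ consists of independent matrices $U\in\mathbb R^{n\times m}$ and $V\in\mathbb R^{m\times n}$ with i.i.d. $N(0,1/m)$ entries, and $S_1,\dots,S_\ell\in\mathbb R^{n\times(d+n)}$ with i.i.d. $N(0,1/n)$ entries. Its factors, prefixes, suffixes and *table* are

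$$W_i=S_iQ_b,\qquad P_i=W_{i-1}\cdots W_1U,\qquad R_i=VW_\ell\cdots W_{i+1},\qquad Y=VW_\ell\cdots W_1U .$$

Given $T_b^{-1}$, multiplying a vector by $W_i$ takes one product with $A$. We use $q$ independent chains for each block, indexed by $j$, and put

$$Z_b=\frac1{q\ell}\sum_{j=1}^q\sum_{i=1}^\ell P_{ji}\,Y_j^\top R_{ji}\,S_{ji}. \tag{3}$$

The algorithms regenerate all Gaussian entries from a short seed, as described in Appendix B.1.

**Algorithm 1: Build$(A,s,\delta)$**

1. Draw and store the seed.
2. For $b=1,\dots,s$:
   - read the columns of $A_b$ and form $Q_b$;
   - store $T_b^{-1}$, the $q$ tables $Y_j\in\mathbb R^{m\times m}$, and $G_b=T_b(Z_bQ_b)^{-1}$;
   - discard $A_b$ and $Q_b$.

**Algorithm 2: Transpose$(g)$**

1. Set $\bar g=(g,0)\in\mathbb R^{d+n}$.
2. For each $b$, compute $Z_b\bar g$ from (3), term by term and from right to left. Apply each $W_i$ through the oracle.
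3. Return the first $d$ coordinates of $(G_1Z_1\bar g,\dots,G_sZ_s\bar g)$.

Our main result is that these algorithms simulate the transpose.

**Theorem 3.1.** *Let $A\in\mathbb R^{d\times d}$ satisfy $\|A\|\le1$, let $s\in[d]$ and $\delta\in(0,1/2]$, and let the oracle have accuracy $(\delta/d)^C$. Algorithm 1 reads each column of $A$ at most once. With probability at least $0.9$,*

$$\|\mathrm{Transpose}(g)-A^\top g\|\le\delta\|g\|\qquad\text{for all } g\in\mathbb R^d .$$

*Each call makes $O(s^5\delta^{-8}\log^3d)$ products with $A$. Both algorithms use $O\big(\frac{d^2}s\log d\,\log\frac d\delta\big)$ bits.*

To apply $A^{-1}$, we run the heavy-ball method [24] with the simulated transpose. Suppose the singular values of $A$ lie in $[1/\hat\kappa,1]$. The procedure $\mathrm{Solve}(g,\zeta)$ starts from $y_0=v_0=0$, performs $\lceil8\hat\kappa\ln(3/\zeta)\rceil$ steps of

$$v_{i+1}=\Big(1-\frac1{2\hat\kappa}\Big)v_i-\mathrm{Transpose}(Ay_i-g),\qquad y_{i+1}=y_i+v_{i+1}, \tag{4}$$

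and returns the last $y_i$.

**Theorem 3.2.** *Let $\zeta\in(0,1/2]$ and $\delta=1/(40\hat\kappa)$, and let the oracle have accuracy $(\zeta/(d\hat\kappa))^C$. With probability at least $0.9$,*

$$\|A\,\mathrm{Solve}(g,\zeta)-g\|\le\zeta\|g\|\qquad\text{for all }g\in\mathbb R^d.$$

*Each call makes $O(s^5\hat\kappa^9\log^3d\,\log(1/\zeta))$ products, and the memory is $O\big(\frac{d^2}s\log d\,\log\frac{d\hat\kappa}\zeta\big)$ bits.*

The number of products must grow polynomially with $s$. The following bound is an analogue of Yao's bound for inverting permutations [29].

**Theorem 3.3.** *Let $k+2\le d/4$ and $\zeta\in(0,1/2]$. Even with exact products and a free seed, every $(B,k,\zeta)$ inverse estimator for the $d\times d$ orthogonal matrices satisfies*

$$B\ge\frac{3d^2}{128(k+2)}\log_2\frac1\zeta-1 .$$

*Remark 3.4.* For orthogonal matrices the inverse is the transpose, so Theorem 3.3 also applies to the task in Theorem 3.1. For fixed $\hat\kappa$ and $\zeta$, and $1\le k\le d/4-2$, the least memory of an inverse estimator lies between $\Omega(d^2/k)$ and $\tilde O(d^2/k^{1/5})$. In particular, polylogarithmically many products already allow $o(d^2)$ bits.

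## 4 The Compressed Quasi-Newton Method

### 4.1 Algorithm

We replace the stored matrix $H_t$ by the procedure Solve. All products are taken at $x_0$, which we regard as the origin when storing iterates.

**Algorithm 3: Compressed Quasi-Newton Method**

1. Input $x_0$ and $s$. Set $A=J(x_0)/(2L)$ and $\hat\kappa=3\kappa$.
2. Run Build$(A,s,1/(40\hat\kappa))$.
3. For $t=0,1,\dots$, set $x_{t+1}=x_t-\frac1{2L}\mathrm{Solve}\big(F(x_t),\frac1{8\kappa}\big)$.

If $J$ is $M$-Lipschitz, then for a unit vector $v$ the quotient $(F(x_0+hv)-F(x_0))/h$ is within $Mh/2$ of $J(x_0)v$. In that case the method can run on function values alone, with one evaluation per product.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, and $\|x_0-x_*\|\le r\le\mu/(16M)$ for a known $r$. Let $s\in[d]$ and $\epsilon\in(0,1/2]$. Suppose products have accuracy $L(d\kappa)^{-C}$ and function values have error at most $\mu\epsilon r/32$. Then, with probability at least $0.9$, Algorithm 3 satisfies*

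$$\|x_t-x_*\|\le2^{-t}r\qquad\text{for all } t\le\lceil\log_2(1/\epsilon)\rceil .$$

*The setup takes at most $d$ products. Each iteration takes one function value and $O(s^5\kappa^9\log^3d\,\log2\kappa)$ products. The memory is*

$$O\Big(\frac{d^2}s\log d\,\log(d\kappa)+d\log\frac d\epsilon\Big)\ \text{bits}.$$

Taking $s$ to be a small power of $d$ makes the total cost of the iterations negligible.

**Corollary 4.2.** *If in addition $\kappa^9\log(1/\epsilon)\le d/\log^5d$, then for a suitable $s$, Algorithm 3 finds $x$ with $\|x-x_*\|\le\epsilon r$ with probability at least $0.9$, using*

$$d+O(d/\log d)\ \text{oracle calls}\qquad\text{and}\qquad O\big((d\kappa)^{9/5}\log^{1/5}(1/\epsilon)\log^3d\big)\ \text{bits}.$$

For $\epsilon=o(1)$, this number of calls is optimal, including its leading constant. This follows from the argument of [7], which we adapt as follows.

**Proposition 4.3.** *Consider a randomized method with unlimited memory that makes at most $N$ oracle calls. Suppose that for every $F(x)=Ax-e_1$ with $A$ orthogonal, it returns $x$ with $\|x-x_*\|\le\epsilon$ with probability at least $0.9$. Then $N\ge(1-3\epsilon^2)d-1$.*

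**Comparison with [16].** The block Broyden's methods spend their $k$ products per iteration on improving a dense estimator. Algorithm 3 spends them on reducing the memory, by a factor of about $(k/\kappa^9)^{1/5}$. Its initial radius is of order $\mu/M$, compared with $\mu/(M\sqrt d)$ for the block good method. It builds its own estimator and needs no assumption that estimators stay nonsingular. Its rate is linear, but in the range of Corollary 4.2 no faster rate can improve the leading term of the oracle complexity.

## 5 Discussion

We count bits because the question changes when a memory cell holds an exact real number. Combining the block Hankel factorization of [8] with Shamanskii's reuse of Jacobians [25] gives the following statement. We claim no new technique for it.

**Proposition 5.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\|x_0-x_*\|\le\mu/(16M)$. Let $k\in[d]$ and $\tau=\lceil8d/k\rceil$. In exact arithmetic, there is a method that stores $O(d^2/k)$ reals and, after $4d$ setup products, uses one function value and at most $k$ products per iteration. Almost surely,*

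$$\|x_{t+1}-x_*\|\le2^{-3^{\lfloor t/\tau\rfloor}}\|x_t-x_*\|\qquad\text{for all }t .$$

This method inverts a matrix built from $\Theta(k)$ successive powers of a preconditioned Jacobian, which can be exponentially ill-conditioned in $k$. The analysis of such factorizations in [23] accordingly uses a number of bits per entry that grows linearly in $k$, and this cancels the saving. In contrast, our estimator inverts only matrices of condition number at most $3$. It needs only logarithmic precision and tolerates adversarial oracle errors.

Our results have three limitations.

- The upper bound uses $s^5$ products, while the lower bound gives $s$. We do not determine the optimal exponent. A polynomial gap also remains in the analogous problem of function inversion [10, 29].
- The cost is polynomial in $\kappa$, as it is for the block bad Broyden's method. Corollary 4.2 saves a power of $d$ only when $\kappa^9\log(1/\epsilon)\le d^{1-\Omega(1)}$.
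- We optimize oracle calls and memory only. The running time is polynomial but large, and we make no claim of practical efficiency.

## 6 Conclusion

We have shown that forward products, together with a subquadratic number of bits collected in one pass, can replace the transpose of any matrix. Consequently, moderately conditioned nonlinear systems can be solved locally with the optimal number of oracle calls and without quadratic memory. It would be interesting to find the optimal exponent of the tradeoff, and to update the tables by secant information as the Jacobian changes.

## A Useful Lemmas

For a random matrix $X$, write $[X]_u=(\mathbb E\|X\|^u)^{1/u}$ and $[X]_{S_u}=(\mathbb E\|X\|_{S_u}^u)^{1/u}$, where $\|\cdot\|_{S_u}$ is the Schatten norm. If $u\ge p$ and $\operatorname{rank}X\le2d$, then $[X]_u\le[X]_{S_u}\le2[X]_u$. In all moment bounds, $C$ is independent of $C_0$.

**Lemma A.1** ([6, Theorem II.13]). *Let $\Omega$ be an $a\times a'$ standard Gaussian matrix with $a\ge a'$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{a'}+t$ of $\sqrt a$.*

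Integrating the tail gives $[\Omega]_u\le C(\sqrt a+\sqrt u)$. For $u\le6a'$, it also gives $[\Omega^\top\Omega/a-I]_u\le C\sqrt{a'/a}$.

**Lemma A.2** ([13, Proposition 4.3]). *If $u\ge2$ and $\mathbb E[X'\mid X]=0$, then*

$$[X+X']_{S_u}^2\le[X]_{S_u}^2+(u-1)[X']_{S_u}^2.$$

**Lemma A.3.** *Take the parameters of Section 3. Let $X$ be a random $n\times n$ matrix of rank at most $m$ whose law is invariant under orthogonal conjugation, with $[X]_p\le\Lambda$. For independent copies $X_1,\dots,X_q$,*

$$\|\mathbb EX\|\le\frac\Lambda\rho,\qquad\Big[\frac1q\sum_jX_j-\mathbb EX\Big]_p\le\frac{C\Lambda}{\sqrt{C_0}\,\rho^{3/2}} .$$

*Proof.* By invariance, $\mathbb EX$, $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are multiples of $I$. Taking traces and using the rank bound shows that their norms are at most $\Lambda/\rho$, $\Lambda^2/\rho$ and $\Lambda^2/\rho$, respectively.

We use the following inequality [4, Theorem A.1]. For independent, symmetrically distributed, self-adjoint matrices $H_j$ of order $a\ge3$, and $p\ge2\ln a$,

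$$\Big[\sum_jH_j\Big]_p\le\sqrt{ep}\,\Big\|\sum_j\mathbb EH_j^2\Big\|^{1/2}+2ep\,\big(\mathbb E\max_j\|H_j\|^p\big)^{1/p}.$$

Symmetrize with random signs, and apply this to the signed self-adjoint dilations of the $X_j$, which have order $2n\le2d$. The deviation is then at most

$$C\Lambda\big(\sqrt{p/(q\rho)}+pq^{1/p-1}\big).$$

The claim follows from $q\ge C_0p\rho^2$ and $(p\rho^2)^{1/p}\le C$. ∎

**Lemma A.4.** *Suppose every consecutive product $W_{i'}\cdots W_i$ of $W_1,\dots,W_\ell$ has norm at most $\Lambda$, where $\Lambda\ge1$. If $\|z_i-W_iz_{i-1}\|\le\eta(1+\|z_{i-1}\|)$ for all $i$ and $\ell\Lambda\eta\le1/2$, then*

$$\|z_i-W_i\cdots W_1z_0\|\le2\ell\Lambda^2\eta\,(1+\|z_0\|).$$

*Proof.* Let $a=1+\max_i\|z_i\|$. Propagating each local error bounds the left side by $\ell\Lambda\eta a$. Hence $a\le1+\Lambda\|z_0\|+a/2$, which gives $a\le2\Lambda(1+\|z_0\|)$. ∎

**Lemma A.5** (cf. [7, Theorem 3.1]). *Let a deterministic algorithm make at most $N\le d$ adaptive products with a Haar orthogonal matrix. Its answers lie in a random subspace $\mathcal V$ that is uniformly distributed among subspaces of dimension $N$.*

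*Proof.* By Gram–Schmidt and padding, we may assume there are exactly $N$ orthonormal queries. Given the earlier answers, each answer is uniform on the unit sphere of their orthogonal complement. Let $\mathcal V$ be the span of the answers. ∎

## B The Proof of Section 3

### B.1 The Proof of Theorem 3.1

We first assume exact arithmetic and fully independent Gaussians. Since $Q_b^\top Q_b=I$, the $W_i$ are independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries.

**Lemma B.1.** *For $u=6p$, each of $[P_i]_u$ $(1\le i\le\ell+1)$, $[R_i]_u$ $(0\le i\le\ell)$ and $[Y]_u$ is at most $C\sqrt\rho$.*

*Proof.* Put $\Gamma_i=P_i^\top P_i$, and write $P_i=O_i\Gamma_i^{1/2}$ with $O_i^\top O_i=I_m$. Then

$$\Gamma_{i+1}-\Gamma_i=\Gamma_i^{1/2}\big(O_i^\top W_i^\top W_iO_i-I\big)\Gamma_i^{1/2}.$$

The matrix $\sqrt n\,W_iO_i$ is standard Gaussian of size $n\times m$ and is independent of $P_i$. So the increment has conditional mean zero. Since $u\le6m$, Lemma A.1 and Hölder's inequality for Schatten norms give

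$$[\Gamma_{i+1}-\Gamma_i]_{S_u}\le C\rho^{-1/2}[\Gamma_i]_{S_u}.$$

Lemma A.2 now yields $[\Gamma_{i+1}]_{S_u}^2\le(1+Cu/\rho)[\Gamma_i]_{S_u}^2$. Because $u\ell/\rho\le6$, we obtain

$$[P_i]_u^2\le[\Gamma_i]_{S_u}\le C[\Gamma_1]_{S_u}\le C[U]_{2u}^2\le C\rho.$$

The matrix $R_i^\top$ has the law of $P_{\ell-i+1}$, so it obeys the same bound. Finally, $Y=(VO_{\ell+1})\Gamma_{\ell+1}^{1/2}$, where $\sqrt m\,VO_{\ell+1}$ is an $m\times m$ standard Gaussian matrix independent of $\Gamma_{\ell+1}$. Lemma A.1 gives $[VO_{\ell+1}]_u\le C$, which proves the bound for $Y$. ∎

Let $\Pi_b=I-Q_bQ_b^\top$, and let $E$ be the matrix with block rows $Z_b\Pi_b$. Since $G_bZ_bQ_b=T_b$ and $T_bQ_b^\top\bar g=A_b^\top g$, we have

$$G_bZ_b\bar g-A_b^\top g=G_bZ_b\Pi_b\,\bar g. \tag{5}$$

It therefore suffices to control $Z_bQ_b$ and $E$.

**Step 1: the range of $Q_b$.** For one chain we have $R_iW_i=R_{i-1}$ and $Y=R_{i-1}P_i$. The $i$th term of (3), multiplied by $Q_b$, is

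$$X=P_iY^\top R_{i-1}=(P_iP_i^\top)(R_{i-1}^\top R_{i-1}).$$

The two factors on the right are independent, have mean $I$, and have conjugation-invariant laws. So $X$ has mean $I$, rank at most $m$, and a conjugation-invariant law. By Hölder's inequality and Lemma B.1, $[X]_p\le C\rho^{3/2}$. Apply Lemma A.3 for each $i$, and use the triangle inequality to average over $i$. This gives

$$[Z_bQ_b-I]_p\le C/\sqrt{C_0}. \tag{6}$$

**Step 2: the orthogonal complement.** Put $\Theta_{ji}=P_{ji}Y_j^\top R_{ji}$, so that

$$Z_b\Pi_b=\frac1{q\ell}\sum_{j,i}\Theta_{ji}S_{ji}\Pi_b .$$

The Gaussian matrices $S_{ji}\Pi_b$ and $S_{ji}Q_b$ are independent. The $\Theta_{ji}$ depend only on the latter matrices and on the $U_j,V_j$. Conditioning on these shows that the matrices $Z_b\Pi_b$ have the same joint law as $\Sigma_b^{1/2}\Omega_b\Pi_b$, where

$$\Sigma_b=\frac1{nq^2\ell^2}\sum_{j,i}\Theta_{ji}\Theta_{ji}^\top$$

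and the $\Omega_b$ are fresh independent $n\times(d+n)$ standard Gaussian matrices. The absence of cross terms between positions is the source of the saving in memory.

Fix $i$ and consider one chain, with $\Theta=P_iY^\top R_i$. For an orthogonal matrix $O$, the substitution $(P_i,W_i)\mapsto(OP_i,W_iO^\top)$ preserves the law of $(P_i,W_i,R_i)$. It fixes $Y=R_iW_iP_i$ and sends $\Theta$ to $O\Theta$. Hence $\Theta\Theta^\top$ has a conjugation-invariant law. Its rank is at most $m$, and

$$[\Theta\Theta^\top]_p\le\big([P_i]_{6p}[Y]_{6p}[R_i]_{6p}\big)^2\le C\rho^3.$$

Lemma A.3 gives $[q^{-1}\sum_j\Theta_{ji}\Theta_{ji}^\top]_p\le C\rho^2$. Summing over $i$, we get

$$[\Sigma_b]_p\le\frac{C\rho^2}{nq\ell}\le\frac C{C_0n\ell}.$$

Let $\Omega$ and $\Omega'$ have block rows $\Omega_b$ and $\Omega_b\Pi_b$, respectively. Both dimensions of $\Omega$ are at most $2d$, and $\Omega'=\mathbb E[\Omega\mid\Omega']$. Thus $[\Omega']_p\le[\Omega]_p\le C\sqrt d$. Using independence, $s^{1/p}\le2$ and $d/(n\ell)\le\delta^2$, we conclude that

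$$[E]_p\le\big(s^{1/p}\max_b[\Sigma_b]_p\big)^{1/2}[\Omega']_p\le C\delta/\sqrt{C_0}. \tag{7}$$

**Step 3: a short seed.** The entries of $Z_b$ are polynomials of degree $2\ell+4$ in the Gaussian entries. As $p$ is even, $\|E\|_{S_p}^p$ and $\|Z_bQ_b-I\|_{S_p}^p$ are polynomials of degree at most $\nu=p(2\ell+4)$. Their expectations are unchanged if the entries are only $\nu$-wise independent. The identity $\mathbb E\|W_{i'}\cdots W_i\|_F^2=n$ is also preserved.

Fix $C_0$ large enough. By (6), (7), Markov's inequality and union bounds, each of the following events then has probability at least $39/40$:

- (a) $\|Z_bQ_b-I\|\le1/2$ for all $b$.
- (b) $\|E\|\le\delta/6$.
- (c) In every chain, the matrices $U,V,S_i$ and all consecutive products of the $W_i$ have norm at most $d^{O(1)}$.

Under (a) we have $\|G_b\|\le2\sqrt2$. By (5) and (b), the error in exact arithmetic is at most $\delta\|g\|/2$ for every $g$.

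There are $d^{O(1)}$ Gaussian entries in total. Index them by distinct elements of the field with $2^w$ elements. The seed is a uniformly random polynomial of degree less than $\nu$ over this field. Its values, read as integers $a\in\{0,\dots,2^w-1\}$, are uniform and $\nu$-wise independent.

Let $\Phi$ be the standard normal distribution function. For the analysis, define each standardized *ideal* entry as $\Phi^{-1}((a+\xi)/2^w)$, with independent uniform $\xi\in[0,1]$. These are $\nu$-wise independent Gaussians. The algorithm uses $\xi=1/2$ instead. For $w\ge C\log d$, the following event has probability at least $39/40$:

- (d) All the intervals $[a/2^w,(a+1)/2^w]$ that occur lie in $[2^{-w/2},1-2^{-w/2}]$.

On that range the derivative of $\Phi^{-1}$ is at most $C2^{w/2}$. So under (d), every entry used is within $C2^{-w/2}$ of its ideal value. Events (a)–(d) hold together with probability at least $0.9$, and we assume them below.

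**Step 4: rounding.** Scale $g$ to unit norm. Use fixed-point numbers with $w$ bits on each side of the binary point. Let $\eta$ be the oracle accuracy, and put $\eta_1=\eta+2^{-w/2}$. Call a computed quantity *accurate* if it is within $d^{O(1)}\eta_1$ of its ideal value, with an absolute exponent.

The Gaussian entries and $A_b$ are accurate. So are $T_b$ and $T_b^{-1}$, because the square root and the inverse are Lipschitz on symmetric matrices with spectrum in $[1/2,3]$. Consequently, one multiplication $z\mapsto W_iz$ has error at most $d^{O(1)}\eta_1(1+\|z\|)$, whether it uses the stored block or the oracle.

By (c) and Lemma A.4, applying any consecutive product of the $W_i$ to an accurate vector of norm $d^{O(1)}$ gives an accurate result. All intermediate norms are $d^{O(1)}$, so no overflow occurs. In particular, the tables are accurate.

Each term of (3) consists of two such consecutive products and four further multiplications, by $S_i$, $V$, $Y^\top$ and $U$. Hence $Z_b\bar g$ and $Z_bQ_b$ are accurate. By (a), so are $G_b$ and the output. With $w=O(\log(d/\delta))$ and $\eta=(\delta/d)^C$, the additional error is at most $\delta/2$. This proves the error bound.

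**Step 5: costs.** Each term of (3) needs $(\ell-i)+(i-1)=\ell-1$ products. A call therefore makes

$$sq\ell(\ell-1)=O(sp^3\ell^4)=O(s^5\delta^{-8}\log^3d)$$

products. The tables contain $sqm^2=O(spn^2)=O(pd^2/s)$ numbers. The matrices $T_b^{-1}$ and $G_b$, the current column block, and the working vectors contain $O(d^2/s)$ numbers. The seed contains $\nu=O(n)$ numbers. Each number has $O(w)$ bits, which gives the memory bound. ∎

### B.2 The Proof of Theorem 3.2

Assume the event of Theorem 3.1 and let $\|g\|=1$. Put $\beta=1-1/(2\hat\kappa)$ and $u_i=Ay_i-g$. Fixed-point addition is exact, so the computed iteration (4) reads

$$v_{i+1}=\beta v_i-A^\top u_i+f_i,\qquad u_{i+1}=u_i+Av_{i+1},$$

where $f_i$ collects all errors. Since $\|y_i\|\le\hat\kappa(1+\|u_i\|)$, the stated oracle accuracy and words of $O(\log(d\hat\kappa/\zeta))$ bits ensure

$$\|f_i\|\le\delta\|u_i\|+\frac\zeta{500\hat\kappa}\big(1+\|u_i\|+\|v_i\|\big).$$

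In singular-vector coordinates, the unperturbed iteration splits into the blocks

$$K=\begin{bmatrix}1-\sigma^2&\sigma\beta\\-\sigma&\beta\end{bmatrix},\qquad\det K=\beta,\qquad\sigma\in[1/\hat\kappa,1].$$

For $z=(u,v)\in\mathbb R^2$, define

$$\psi(z)=-\frac{\det[z,Kz]}\sigma=u^2+\frac{1-\beta-\sigma^2}\sigma\,uv+\beta v^2 .$$

Then $\psi(Kz)=\beta\psi(z)$. The middle coefficient has modulus at most $1$, and $\beta\in[1/2,1]$. Hence $\|z\|^2/6\le\psi(z)\le3\|z\|^2/2$.

The sum of $\psi$ over all blocks is the square of a norm on $\mathbb R^{2d}$. Let $\omega_i$ be this norm of $(u_i,v_i)$. Then $\omega_0=1$ and $\|u_i\|,\|v_i\|\le\sqrt6\,\omega_i$. The perturbation $(Af_i,f_i)$ has norm at most $\sqrt3\|f_i\|$. With $\sqrt\beta\le1-1/(4\hat\kappa)$ and $\delta=1/(40\hat\kappa)$, we obtain

$$\omega_{i+1}\le\sqrt\beta\,\omega_i+\sqrt3\|f_i\|\le\Big(1-\frac1{8\hat\kappa}\Big)\omega_i+\frac\zeta{250\hat\kappa}.$$

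Therefore $\|u_i\|\le\sqrt6\,(e^{-i/(8\hat\kappa)}+\zeta/30)$, which is at most $\zeta$ at the last step. The costs follow from Theorem 3.1. ∎

### B.3 The Proof of Theorem 3.3

Let $A$ be Haar orthogonal. By averaging, fix a seed for which the estimator succeeds with probability at least $1/2$ over $A$. Put $a=\lfloor d/(4(k+2))\rfloor$, so that $a\ge d/(8(k+2))$.

Fix a string of $B$ bits, independently of $A$. Run the decoder with this string on $e_1,\dots,e_a$, and multiply each output by $A$. This takes at most $N=a(k+1)$ products. If all $a$ outputs are correct, then each $e_j$ lies within $\zeta$ of the subspace $\mathcal V$ from Lemma A.5.

To bound the probability of this event, rotational invariance lets us fix $\mathcal V$ and replace the $e_j$ by a uniformly random orthonormal frame $z_1,\dots,z_a$. Given its predecessors, $z_j$ is uniform on the unit sphere of their orthogonal complement. That complement has dimension $d'\le d$. Since $N+a\le d/4$, it contains a subspace of $\mathcal V^\perp$ of dimension $h=\lceil3d/4\rceil$.

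By [5, Lemma 2.2], for $\alpha<1$ the squared projection of $z_j$ onto this subspace is at most $\alpha h/d'$ with probability at most $\exp(\frac h2(1-\alpha+\ln\alpha))$. Take $\alpha=4\zeta^2/3$. Then $\zeta^2\le\alpha h/d'$, and $1-\alpha+\ln\alpha\le\frac12\ln\zeta$ because $\zeta\le1/2$. So the conditional probability that $z_j$ is within $\zeta$ of $\mathcal V$ is at most $\zeta^{3d/16}$.

The fixed string therefore succeeds with probability at most $\zeta^{3ad/16}$. A union bound over all strings gives $2^B\zeta^{3ad/16}\ge1/2$, which implies the claim. ∎

## C The Proof of Section 4

### C.1 The Proof of Theorem 4.1

Let $J_0=J(x_0)$. Since $\|J_0-J_*\|\le\mu/16$, the singular values of $J_0$ lie in $[15\mu/16,17L/16]$. Those of $A$ therefore lie in $[1/(3\kappa),1]$. Assume the event of Theorem 3.2.

Let $r_t=2^{-t}r$ and $z_t=x_t-x_*$. Suppose that $\|z_t\|\le r_t$ and $t<\lceil\log_2(1/\epsilon)\rceil$, so that $r_t\ge\epsilon r$. Let $g$ be the returned value of $F(x_t)$. Assumption 2.2 gives

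$$\|g-J_*z_t\|\le\frac M2r_t^2+\frac{\mu\epsilon r}{32}\le\frac{\mu r_t}{16}.$$

It follows that $\|g-J_0z_t\|\le\mu r_t/8$ and $\|g\|\le2Lr_t$. The step $y=\mathrm{Solve}(g,1/(8\kappa))/(2L)$ satisfies $\|J_0y-g\|\le\|g\|/(8\kappa)\le\mu r_t/4$. Hence

$$\|z_t-y\|\le\frac{16}{15\mu}\cdot\frac{3\mu r_t}8=\frac25r_t .$$

Storing $(x_{t+1}-x_0)/r$ with $O(\log(d/\epsilon))$ bits per coordinate moves $x_{t+1}$ by at most $\epsilon r/10$. Thus $\|z_{t+1}\|\le r_t/2$, which completes the induction. The costs follow from Theorem 3.2. ∎

### C.2 The Proof of Corollary 4.2

Take $s=\lfloor(d/(\kappa^9\log(1/\epsilon)\log^5d))^{1/5}\rfloor$, which is at least $1$. The hypothesis gives $\log2\kappa=O(\log d)$, so the iterations make $O(d/\log d)$ calls in total. Substituting $s$ in Theorem 4.1 gives the memory bound. The term $d\log(d/\epsilon)$ is absorbed because $\log(1/\epsilon)=O(d)$. ∎

### C.3 The Proof of Proposition 4.3

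Let $A$ be Haar orthogonal, and fix the method's randomness by averaging. Each oracle call amounts to one product, and $\|x-x_*\|=\|Ax-e_1\|$. We may assume $h=d-N-1\ge1$.

Count $Ax$ as one more product. Lemma A.5 then gives $\|x-x_*\|^2\ge X$, where $X=\operatorname{dist}(e_1,\mathcal V)^2$ and $\dim\mathcal V=N+1$. We have

$$\mathbb EX=\frac hd,\qquad\mathbb EX^2=\frac{h(h+2)}{d(d+2)}\le3(\mathbb EX)^2.$$

The Paley–Zygmund inequality yields $\mathbb P(X>h/(3d))\ge4/27>0.1$. Hence $h\le3\epsilon^2d$. ∎

## D The Proof of Proposition 5.1

Let $h=\lceil k/4\rceil$ and $n=\lceil d/h\rceil$. Pad a nonsingular matrix $A$ with an identity block to order $hn\le2d$, and put $U=[I_n,\dots,I_n]^\top$. By [8, Section 2], there are triangular Toeplitz matrices $T_1,T_2$ and a diagonal matrix $D$ such that $W=DT_1AT_2D$ and

$$K=[U,WU,\dots,W^{h-1}U],\qquad K'=[U,W^\top U,\dots,(W^\top)^{h-1}U]^\top$$

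are nonsingular. Their determinants are polynomials in the $O(d)$ parameters, so Gaussian parameters work almost surely.

The matrix $H=K'WK$ is block Hankel with blocks $U^\top W^iU$ for $1\le i\le2h-1$. These blocks contain $O(d^2/k)$ reals and take at most $4d$ products to compute. We apply $W^{-1}=KH^{-1}K'$ with $2(h-1)<k/2$ forward products, using Horner's rule for $K$. Exact conjugate gradients on the normal equations apply $H^{-1}$ with $O(d)$ further reals and no oracle calls. This gives $A^{-1}=T_2DW^{-1}DT_1$.

Divide the iterations into epochs of length $\tau$. During epoch $j$, the remaining products suffice to build this representation of $J(x_{j\tau})^{-1}$. Meanwhile, iterate

$$x_{t+1}=x_t-J(x_{t'})^{-1}F(x_t),\qquad t'=\max\{j-1,0\}\tau.$$

The setup supplies the representation at $x_0$.

Put $a_t=2M\|x_t-x_*\|/\mu$, so that $a_0\le1/8$. By induction, $a_t$ is nonincreasing and

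$$\|x_{t+1}-x_*\|\le\frac{16M}{15\mu}\Big(\|x_{t'}-x_*\|+\frac12\|x_t-x_*\|\Big)\|x_t-x_*\|\le a_{t'}\|x_t-x_*\| .$$

Let $b_j=\log_2(1/a_{j\tau})$. Since $\tau\ge8$, we have $b_0\ge3$, $b_1\ge9b_0$, and $b_{j+1}\ge b_j+\tau b_{j-1}\ge9b_{j-1}$ for $j\ge1$. Hence $b_j\ge3^{j+1}$, and $a_{t'}\le2^{-3^j}$ throughout epoch $j$. ∎
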